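\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\bs}{\boldsymbol}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{mechanism}{Mechanism}

\title{How Many Meters Does Truthful\\ Network Utility Maximization Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In network utility maximization (NUM), the load that an allocation causes can be private information. Zhang and Vasal handle this by monitoring every agent. We ask what is possible when $I$ agents share $m<I$ meters, each reading a fixed linear combination of their loads. For a single resource, with smooth utilities $\theta u(x)$, loads $\zeta x$ and types $(\theta,\zeta)\in[1,2]^2$, we find the order of the smallest $\epsilon$ for which an efficient mechanism can make truthful reporting $\epsilon$-dominant. It is $\Theta(1/I)$ if $u$ is $\alpha$-fair on its operating range, and $\Theta(1/m)$ for every other $u$. Outside the $\alpha$-fair family, therefore, a growing population does not remove the incentive to misreport unless the number of meters grows too. The lower bounds allow arbitrary meter weights and arbitrary payments. The upper bounds extend to regular multi-resource networks, where one counter per link suffices for $\alpha$-fair flows with public routes. They are attained with individual rationality and budget balance under truthful play. Finally, if at most $k$ other agents misstate their loads, exact truthfulness in the single-resource model is possible if and only if $m\geq\min\{2k+1,I\}$.
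\end{abstract}

\section{Introduction}
\subsection{Motivations}
Network utility maximization (NUM) divides shared resources among agents so as to maximize their total utility \cite{Kelly}. Agents may hold two kinds of private information. One is the value of an allocation. The other is the load that the allocation places on the network, such as the airtime or interference needed to sustain a given rate.

Zhang and Vasal \cite{ZV} treat both kinds in a large population. Their Large-Scale VCG Mechanism bills each agent for its true load at the shadow prices. A single agent hardly moves these prices, so it gains little by lying. The bill can be computed because of their \textit{monitorable influence} assumption: the load of every individual agent is observed after the allocation.

This assumption needs a measurement infrastructure that grows with the population. What an operator can measure cheaply is usually an aggregate, such as a link counter, the interference at a sensor, or a sketch of the traffic. We therefore ask how much of the individual monitoring is really needed.

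\subsection{Solution Approach}
An agent who shares a meter can be charged for the gap between its reading and the reading that the reports predict. This works well if everybody else is honest. If some are not, the agent also pays for their unreported load. It can change that load, because its report moves the price and the price moves their allocations. The effect on each of them is of order $1/I$, but about $I/m$ of them share the meter. The result is an incentive of order $1/m$.

The designer could cancel this effect if it knew how fast the unreported load responds to the price. With $\alpha$-fair utilities \cite{MW} all demands have the same elasticity, so the size of the gap determines its response. A small correction to the price of the gap then removes the effect. For any other utility in our single-resource model, we show that the size and the response can be varied independently, whatever linear meters are used. A cycle of incentive constraints then rules out every payment rule.

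\subsection{Contributions}
Our upper bounds hold for networks that satisfy a regularity condition (Assumption \ref{A:reg}). Our lower bounds are proved in the \textit{scalar model}, with one resource, utilities $\theta u(x)$, loads $\zeta x$ and types in $[1,2]^2$. Meters are linear and fixed in advance, and allocations are deterministic.
\begin{itemize}
\item \textit{Mechanism Design with Shared Meters.} We give an efficient mechanism whose incentive to misreport is $O(1/m)$. For $\alpha$-fair flows with public routes it is $O(1/I)$ using link totals alone (Corollary \ref{C:up}). Under truthful play its payments equal those of \cite{ZV}.
\item \textit{A Characterization of $\alpha$-Fairness.} In the scalar model these orders are optimal for every $m<I$, and $\alpha$-fair utilities are the only exception to the order $1/m$ (Theorem \ref{T:main}).
\item \textit{The Rate under Individual Monitoring.} The mechanism of \cite{ZV} can leave a gain of order $1/I$, so the $O(1/I^2)$ bound stated there needs a repair. A small fine provides one (Proposition \ref{P:bench}). In the scalar model, no efficient mechanism attains that rate with even one meter missing.
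\item \textit{Few Liars.} Against $k$ agents who misstate their loads, the threshold for exact truthfulness in the scalar model is $\min\{2k+1,I\}$ meters. For $k\geq3m$ we determine the optimal incentive up to a factor $O(\sqrt{\ln I})$ (Theorem \ref{T:k}).
\end{itemize}

After reviewing earlier work in Section \ref{S:lit}, we set up the model in Section \ref{S:model}. Section \ref{S:mech} gives the mechanisms and Section \ref{S:low} the lower bounds. Section \ref{S:k} treats a bounded number of liars, and Section \ref{S:con} concludes.

\section{Literature Review}\label{S:lit}
The closest work is \cite{ZV}, from which we take the two-part types, the shadow-price payment and the question of convergence rates. Private constraint information in NUM was studied earlier in \cite{ZH}, also with monitorable influence. The idea that price taking makes large markets nearly strategy-proof goes back to \cite{RP} and is developed in \cite{AB}.

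Charging individuals for an aggregate outcome is the idea behind team contracts \cite{Holm} and ambient pollution taxes \cite{Seg}, and our gap charge is of this kind. McAfee and McMillan \cite{MM} give Bayesian conditions under which observing a team's output is as good as observing its members. Our results measure how far the two differ under dominant strategies. Payments based on observed performance appear in \cite{NR}, and \cite{Porter} shows that dependence between agents' tasks can obstruct dominant strategies in such settings. Another line of work verifies individual reports at random or selectively \cite{CESY,FTZ}. Armstrong \cite{Arm} studies aggregate verification for menus of services and bounds the gain from a false declaration by the allocation loss. We know of no earlier bound on the incentive to misreport in terms of the number of aggregate meters, or of the role that $\alpha$-fairness plays in it.

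We borrow several tools. Summing incentive constraints around cycles is standard \cite{Rochet}. Robustness to $k$ deviating agents is in the spirit of \cite{Eliaz}. The meter designs of Section \ref{S:k} are known constructions from coding and sketching \cite{KS,NNW}.

\section{System Model and Problem Formulation}\label{S:model}
\subsection{System Model}
\subsubsection{Agents and Resources}
There are $I\geq2$ agents and $N$ resources. The capacity per agent is a fixed vector $C\in(0,\infty)^N$. Agent $i$ has a private type $(\theta_i,\zeta_i)\in\mathcal T\times\mathcal Z$. An allocation $x_i$ gives it utility $U_i(\theta_i,x_i)$ and causes the \textit{load} $y_i=f_i(\zeta_i,x_i)\in\mathbb R^N$. The functions $U_i$ and $f_i$ are public. As in \cite{ZV}, an agent's payoff is its utility minus its payment.

Each agent submits a report $r_i=(\tilde\theta_i,\tilde\zeta_i)$. A mechanism is \textit{efficient} if, at every profile $\bs r$, its allocation solves
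\begin{equation}\label{NUM}
\max_{\bs x}\ \sum_i U_i(\tilde\theta_i,x_i)\quad{\rm s.t.}\quad\sum_i f_i(\tilde\zeta_i,x_i)\leq IC.
\end{equation}

\begin{assumption}[Regularity]\label{A:reg}
There are a compact convex set $\mathcal P\subset(0,\infty)^N$ and a constant $K_0$, both independent of $I$, with the following properties.
\begin{itemize}
\item[(a)] For each $i$, $r=(\theta,\zeta)$ and $p\in\mathcal P$, the function $U_i(\theta,x)-p\cdot f_i(\zeta,x)$ has a unique maximizer $x_i(r,p)$. For every $\zeta'$, the map $p\mapsto f_i(\zeta',x_i(r,p))$ is twice continuously differentiable. It and its first two derivatives are bounded by $K_0$.
\item[(b)] Let $\hat y_i(r,p)=f_i(\zeta,x_i(r,p))$ be the reported load. Every profile has a price $p(\bs r)$ with $\sum_j\hat y_j(r_j,p(\bs r))=IC$, and the ball of radius $1/K_0$ around it lies in $\mathcal P$.
\item[(c)] The matrix $J(\bs r,p)=-\sum_jD_p\hat y_j(r_j,p)$ satisfies $J\succeq(I/K_0)\,{\rm Id}$ on $\mathcal P$.
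\end{itemize}
\end{assumption}

Let $V_i(r,p)$ be the maximum in (a). By the envelope theorem $\nabla_pV_i=-\hat y_i$, so $J$ is symmetric. The solution of \eqref{NUM} is $x_i^*(\bs r)=x_i(r_i,p(\bs r))$, with shadow price $p(\bs r)$.

\subsubsection{Meters}
We replace individual monitoring by the following.

\begin{assumption}[Shared Meters]\label{A:meter}
The designer chooses a public matrix $A\in\mathbb R^{m\times I}$, $m\geq1$, before the reports are made. After the allocation it observes the readings $\sum_jA_{lj}y_j$ for $l=1,\dots,m$. Payments are arbitrary functions of the reports and the readings.
\end{assumption}

We write $a_j$ for the $j$th column of $A$. The identity matrix gives the setting of \cite{ZV}. A single row of ones gives the total load on each resource.

\subsubsection{The Scalar Model}
In this special case
\[
N=1,\quad\mathcal T=\mathcal Z=[1,2],\quad U_i=\theta u(x),\quad f_i=\zeta x,
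\]
where $u$ is three times continuously differentiable on $(0,\infty)$ and $u'>0>u''$. Let $d=(u')^{-1}$. A report with ratio $t=\zeta/\theta$ receives $d(pt)$ at price $p$.

If everybody reports $(\theta,\zeta)$, the price is $\pi(\theta,\zeta)=(\theta/\zeta)u'(C/\zeta)$. Let $[p_-,p_+]$ be the range of $\pi$. Every reported load is at least $C$ at $p_-$ and at most $C$ at $p_+$, so all clearing prices lie in this interval. We call $\mathcal Q=[p_-/2,2p_+]$ the \textit{operating range} and require that it lie in the range of $u'$. Assumption \ref{A:reg} then holds with $\mathcal P$ a slight enlargement of $[p_-,p_+]$.

We say that $u$ is \textit{$\alpha$-fair on its operating range} if the elasticity
\[
e(q)=-q\,d'(q)/d(q)
\]
equals a constant $1/\alpha$ on $\mathcal Q$. Equivalently, $u'(x)$ is a multiple of $x^{-\alpha}$ on $d(\mathcal Q)$. The utility $\log(1+x)$ with $C>3$ belongs to the scalar model and is not $\alpha$-fair, since $e(q)=1/(1-q)$.

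\subsection{Problem Formulation}
\begin{definition}
A mechanism is \textit{$(\epsilon,k)$-incentive compatible} (IC) if the following holds for every agent $i$, all true types, and all reports $\bs r_{-i}$ with $\tilde\zeta_j\neq\zeta_j$ for at most $k$ agents $j\neq i$: no report raises the payoff of $i$ by more than $\epsilon$ above that of the truthful report.
\end{definition}

The reports $\tilde\theta_j$ are unrestricted. The case $k=I-1$ is $\epsilon$-dominant-strategy incentive compatibility ($\epsilon$-DSIC). Let $\epsilon^*(I,m,k)$ be the infimum of $\epsilon$ over all efficient $(\epsilon,k)$-IC mechanisms with $m$ meters, and put $\epsilon^*(I,m)=\epsilon^*(I,m,I-1)$.

The letters $c$ and $K$ denote positive constants that may change between lines. Like the constants in $O(\cdot)$ and $\Theta(\cdot)$, they never depend on $I$, $m$, $k$ or $A$.

We will use the following description of one agent's effect on the price.

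\begin{lemma}\label{L:price}
Under Assumption \ref{A:reg}, let $\bs r$ and $\bs r'$ differ only in the report of $i$. Write $p,J,\hat y_i$ and $p',J',\hat y_i'$ for the values at the two profiles and their clearing prices. Then
\begin{align}
|p'-p|&\leq\tfrac{K_0}{I}\,|\hat y_i'-\hat y_i(r_i,p')|=O(1/I),\label{E:p1}\\
p'-p&=J'^{-1}\hat y_i'-J^{-1}\hat y_i+O(1/I^2).\label{E:p2}
\end{align}
\end{lemma}
\begin{proof}
Subtracting the two clearing conditions gives
\[
\sum_j[\hat y_j(r_j,p)-\hat y_j(r_j,p')]=\hat y_i'-\hat y_i(r_i,p').
\]
The inner product of the left side with $p'-p$ is at least $(I/K_0)|p'-p|^2$, which proves \eqref{E:p1}. The left side therefore equals $J(p'-p)+O(1/I)$, and the right side equals $\hat y_i'-\hat y_i+O(1/I)$. Multiply by $J^{-1}=O(1/I)$. Since $J'-J=O(1)$, we have $J'^{-1}-J^{-1}=O(1/I^2)$, and \eqref{E:p2} follows.
\end{proof}

\subsection{The Individually Metered Benchmark}
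The Large-Scale VCG Mechanism \cite{ZV} is efficient and charges
\begin{equation}\label{E:ZV}
p(\bs r)\cdot(y_i-\beta C),\qquad\beta\in[0,1].
\end{equation}
Theorem 1 of \cite{ZV} states that it is $O(1/I^2)$-DSIC. However, an agent can understate both parts of its type at once. It then keeps its preferred allocation and lowers the price.

\begin{proposition}\label{P:bench}
(a) There is a four-type example, with fixed capacity per agent and satisfying the assumptions of \cite{ZV}, in which an agent gains more than $3/(16I)$ under \eqref{E:ZV}, for every $\beta$ and every $I$ divisible by $4$.

(b) Under Assumption \ref{A:reg}, adding to \eqref{E:ZV} a fine $K/I$ whenever $y_i\neq\hat y_i$ gives an $O(1/I^2)$-DSIC mechanism, if $K$ is a large enough constant.
\end{proposition}

The proof is in Appendix \ref{App:bench}.

\section{Mechanism Design with Shared Meters}\label{S:mech}
Assumption \ref{A:reg} is in force throughout this section.

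\subsection{The Gap-Charging Mechanism}
Let $\Delta_j=y_j-\hat y_j$ be the unreported load of agent $j$. A \textit{decoder} for $A$ is a matrix $W\in\mathbb R^{I\times I}$ whose rows lie in the row space of $A$, with $W_{ii}=1$ and $|W_{ij}|\leq1$. The designer can compute $\sum_jW_{ij}\Delta_j$ from the readings and the reports.

\begin{mechanism}[Gap-Charging Mechanism]\label{M}
Fix a decoder $W$ and constants $\beta\in[0,1]$ and $\sigma>0$.
\begin{itemize}
\item Message Space: agent $i$ submits $r_i\in\mathcal T\times\mathcal Z$.
\item Outcome: agent $i$ receives $x_i^*(\bs r)$ and pays
\begin{equation}\label{E:pay}
h_i=p\cdot(\hat y_i-\beta C)+q_i\cdot\sum_jW_{ij}\Delta_j,
\end{equation}
where $p=p(\bs r)$ and
\begin{equation}\label{E:q}
q_i=p-(1-\sigma)J(\bs r,p)^{-1}\hat y_i.
\end{equation}
\end{itemize}
\end{mechanism}

The payments need no optimization beyond \eqref{NUM}. The gap price $q_i$ is within $O(1/I)$ of $p$, but it responds to the report of $i$ about $\sigma$ times as strongly as $p$ does.

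\begin{proposition}\label{P:BB}
Under truthful play, Mechanism \ref{M} is weakly budget balanced, and exactly so if $\beta=1$. It is also individually rational: each agent does at least as well as with an allocation that causes no load and costs nothing.
\end{proposition}
\begin{proof}
All $\Delta_j$ vanish, so \eqref{E:pay} equals \eqref{E:ZV} and the argument of \cite{ZV} applies. The payments sum to $(1-\beta)I\,p\cdot C$. The payoff of $i$ is $V_i(r_i,p)+\beta p\cdot C$, and $V_i(r_i,p)$ is at least the utility of any allocation without load.
\end{proof}

\subsection{Incentive to Misreport}
Two quantities control the incentives. The \textit{crosstalk} of the decoder is
\[
\kappa_k=\max_i\ \max_{S\not\ni i,\ |S|\leq k}\ \sum_{j\in S}|W_{ij}|.
\]
For a fixed report and true type of agent $j$, regard $\Delta_j$ as a function of the price. The \textit{elasticity mismatch} is
\[
\omega=\sup\big|\sigma\Delta_j(p)+D_p\Delta_j(p)^{T}p\big|,
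\]
where the supremum is over agents, true types and profiles, with $p=p(\bs r)$. Assumption \ref{A:reg} gives $\omega=O(1)$.

\begin{theorem}\label{T:up}
Under Assumption \ref{A:reg}, Mechanism \ref{M} is $(\epsilon,k)$-IC with $\epsilon=K(1+\omega\kappa_k)/I$.
\end{theorem}
\begin{proof}
Let $r_i$ be truthful, and let primes refer to a deviation of $i$. As $q_i-p=O(1/I)$, every report leads to a payment of the form
\[
p\cdot(y_i-\beta C)+\sum_{j\neq i}W_{ij}\,q_i\cdot\Delta_j(p)+O(1/I).
\]
Utility minus the first term equals $V_i(r_i,p)+\beta p\cdot C$ under the truthful report. After the deviation it is at most $V_i(r_i,p')+\beta p'\cdot C$. By \eqref{E:p1}, this part contributes at most $O(1/I)$ to the gain.

By \eqref{E:p2} and \eqref{E:q}, $q_i'-q_i=\sigma(p'-p)+O(1/I^2)$. Hence, for $j\neq i$,
\begin{align*}
&q_i'\cdot\Delta_j(p')-q_i\cdot\Delta_j(p)\\
&\quad=(q_i'-q_i)\cdot\Delta_j(p)+q_i'\cdot(\Delta_j(p')-\Delta_j(p))\\
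&\quad=(p'-p)\cdot\big(\sigma\Delta_j(p)+D_p\Delta_j(p)^Tp\big)+O(1/I^2).
\end{align*}
The function $\Delta_j$ vanishes identically if $\tilde\zeta_j=\zeta_j$. So the sum over $j\neq i$ changes by at most $K\kappa_k(\omega/I+1/I^2)$. Finally, $\kappa_k\leq I$.
\end{proof}

An \textit{$\alpha$-fair flow network} has scalar rates, utilities $\theta u(x)$ with $u'(x)=x^{-\alpha}$ for a common $\alpha>0$, and loads $\zeta xR_i$. Here $R_i\in\{0,1\}^N\setminus\{0\}$ is the public route of agent $i$, and types lie in $[1,2]^2$.

\begin{corollary}\label{C:up}
Under Assumption \ref{A:reg}:
\begin{itemize}
\item[(a)] With $m\leq I$ meters, Mechanism \ref{M} can be made $O(1/m)$-DSIC.
\item[(b)] In an $\alpha$-fair flow network it can be made $O(1/I)$-DSIC using only the total load on each link. The same holds in the scalar model if $u$ is $\alpha$-fair on its operating range.
\end{itemize}
\end{corollary}
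\begin{proof}
(a) Split the agents into $m$ groups of size at most $\lceil I/m\rceil$ and meter each group's total. Let $W_{ij}$ be $1$ within a group and $0$ otherwise. Then $\kappa_{I-1}\leq I/m$. Take $\sigma=1$.

(b) Take $W_{ij}=1$ for all $i,j$, and $\sigma=1/\alpha$. In a flow network $\Delta_j(p)$ is a constant multiple of $(R_j\cdot p)^{-\sigma}R_j$, so $D_p\Delta_j^Tp=-\sigma\Delta_j$. In the scalar model $\Delta_j=(\zeta_j-\tilde\zeta_j)d(pt)$ with $t=\tilde\zeta_j/\tilde\theta_j$, so $pD_p\Delta_j=-e(pt)\Delta_j$. In both cases $\omega=0$.
\end{proof}

An $\alpha$-fair flow network satisfies Assumption \ref{A:reg} whenever each link is the entire route of a fixed positive share of the agents. Those agents keep the link's price bounded away from zero, so the link is saturated, and they supply the lower bound on $J$. The price $p_n$ is also bounded above, because the load on link $n$ is at most $KIp_n^{-1/\alpha}$.

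\subsection{Exact Incentive Compatibility}
\begin{proposition}\label{P:exact}
Under Assumption \ref{A:reg}, if $m\geq\min\{2k+1,I\}$, there is an efficient $(0,k)$-IC mechanism.
\end{proposition}
\begin{proof}
We first show that the designer can tell whether $\Delta_i=0$. If $m\geq I$, meter each agent. Otherwise take $A_{lj}=j^{\,l-1}$, so that any $2k+1$ columns are independent. Flag $i$ if the readings cannot be explained by unreported loads of at most $k$ agents other than $i$. If $\Delta_i=0$, the true loads give such an explanation. If $\Delta_i\neq0$, the difference between an explanation and the true loads would give a nontrivial dependence among at most $2k+1$ columns. So $i$ is flagged exactly when $\Delta_i\neq0$.

Charge the VCG payment \cite{Groves} computed from the reports, plus a fine $F$ if $\Delta_i\neq0$. Apart from the fine and a term that depends only on $\bs r_{-i}$, the payoff of $i$ is $U_i(\theta_i,x_i)+\sum_{j\neq i}U_j(\tilde\theta_j,x_j)$. Let $r_i$ be truthful and $p=p(\bs r)$. Under any report of $i$, this payoff is at most
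\[
\sum_jV_j(r_j,p)+p\cdot(IC+\Delta_i),
\]
with equality under the truthful report. A constant $F\geq\sup p\cdot\Delta_i$ therefore removes every gain.
\end{proof}

\section{Limits of Shared Meters}\label{S:low}
We now work in the scalar model. The lower bounds require neither budget balance nor individual rationality, and payments may be of any size.

\subsection{A Bound for Every Utility}
\begin{proposition}\label{P:low}
In the scalar model, if $m<\min\{2k+1,I\}$, then
\[
\epsilon^*(I,m,k)\geq\frac{C\,u'(2C/3)}{6(3I+1)}.
\]
\end{proposition}
\begin{proof}
Among the sets of columns of $A$ that form a basis of its column space, choose one of maximum volume. Call its index set $B$. As $|B|\leq m<I$, there is an agent $i\notin B$. By Cramer's rule, $a_i=\sum_{j\in B}v_ja_j$ with all $|v_j|\leq1$. Split $B$ into sets $B_1$ and $B_2$ of size at most $k$.

Let every other agent report $\tau=(3/2,3/2)$, and put $\tau'=(2,2)$. Consider two worlds. In the first, $i$ has type $\tau$ and $\zeta_j=(3+v_j)/2$ on $B_1$. In the second, $i$ has type $\tau'$ and $\zeta_j=(3-v_j)/2$ on $B_2$. All remaining agents are truthful. The vector $\sum_j\zeta_ja_j$ is the same in both worlds.

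If $i$ reports $\tau$, everybody receives $z=2C/3$. If $i$ reports $\tau'$, everybody receives $z'=2IC/(3I+1)$. So each report produces the same readings in both worlds, and hence the same payment. Adding the two incentive constraints cancels the payments and gives
\[
2\epsilon\geq\tfrac12\big(u(z)-u(z')\big)\geq\tfrac12u'(z)\frac{z}{3I+1}.\qedhere
\]
\end{proof}

\subsection{Utilities That Are Not $\alpha$-Fair}
The next lemma holds for every meter matrix. It finds two disjoint sets of agents, each of which can imitate a large change in the load of any one of many other agents.

\begin{lemma}\label{L:hide}
Let $A\in\mathbb R^{m\times I}$, and let $L$ be a positive integer with $128mL\leq I$. There are disjoint sets of agents $S_1,S_2,M$, with $|S_1|=|S_2|=32mL$ and $|M|\geq I/4$, that have the following property. For each $i\in M$ and $\ell\in\{1,2\}$, some vector $v^\ell$ supported in $S_\ell$ satisfies
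\[
Av^\ell=La_i,\quad\|v^\ell\|_\infty\leq1,\quad|{\rm supp}\,v^\ell|\leq4L\sqrt m+m.
\]
\end{lemma}

We prove it in Appendix \ref{App:hide}.

NUM algorithms stop at finite accuracy, so we allow some allocation error. A deterministic allocation rule is \textit{$\delta$-accurate} if, at every profile, it gives equal allocations to equal reports and $|x_j(\bs r)-x_j^*(\bs r)|\leq\delta$ for all $j$. The efficient rule is $0$-accurate. Define
\begin{equation}\label{E:Lam}
\Lambda=\min\Big\{\frac1m,\ \frac{k}{I\sqrt m}\Big\}.
\end{equation}

\begin{theorem}\label{T:low}
In the scalar model, suppose that $u$ is not $\alpha$-fair on its operating range for any $\alpha$, and let $3m\leq k\leq I-1$. Every $(\epsilon,k)$-IC mechanism with $m$ meters and a $\delta$-accurate allocation rule satisfies
\[
\epsilon+\delta+1/I\geq c\Lambda,
\]
where $c>0$ depends only on $u$ and $C$.
\end{theorem}

The proof, in Appendix \ref{App:low}, plays two kinds of deviation against each other. One kind forces an agent's payment to rise with its apparent load. The other forces the payment to be almost nonincreasing over steps of order $\Lambda$.

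\subsection{The Optimal Incentive to Misreport}
We can now state the main result.

\begin{theorem}\label{T:main}
In the scalar model, $\epsilon^*(I,m)=0$ for $m\geq I$. For $1\leq m<I$,
\[
\epsilon^*(I,m)=\Theta(1/I)
\]
if $u$ is $\alpha$-fair on its operating range for some $\alpha$, and
\[
\epsilon^*(I,m)=\Theta(1/m)
\]
otherwise. The constants depend only on $u$ and $C$. Mechanism \ref{M} attains both orders.
\end{theorem}
\begin{proof}
Proposition \ref{P:exact} and Corollary \ref{C:up} give the upper bounds. For $m<I$, Proposition \ref{P:low} gives $\epsilon^*\geq c/I$. This settles the $\alpha$-fair case, and the other case when $I\leq3m$. If $I>3m$, apply Theorem \ref{T:low} with $\delta=0$ and $k=I-1$, for which $\Lambda\geq1/(2m)$. It gives $\epsilon^*+1/I\geq c/m$. The claim follows because $1/I\leq K\epsilon^*$.
\end{proof}

In particular, with a fixed number of meters, $\epsilon^*(I,m)$ tends to zero as $I\to\infty$ if and only if $u$ is $\alpha$-fair on its operating range.

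Mechanism \ref{M} has a cost away from truthful play. With $m$ equal groups, the lies of others can change a truthful agent's bill by order $I/m$. This cannot be avoided, even for $\alpha$-fair utilities.

\begin{proposition}\label{P:exp}
For every $u$ and $C$ in the scalar model there is $c>0$ with the following property. If $m\leq cI$, then in every efficient $c$-DSIC mechanism some truthful agent's payment changes by at least $cI/m$ when only the true values $\zeta_j$ of the other agents change.
\end{proposition}

The proof is at the end of Appendix \ref{App:low}.

\section{Generalization to Few Liars}\label{S:k}
Theorem \ref{T:main} shows that disjoint groups are optimal, up to a constant, under dominant strategies. When few agents lie about their loads, overlapping meters can do better. We use two standard constructions \cite{KS,NNW}.

\begin{lemma}\label{L:code}
There are $m$ meters and a decoder with $\kappa_k\leq2k\sqrt{(\ln I)/m}$. For $m\geq4$ there are also $m$ meters with weights in $\{0,1\}$ and a decoder with $\kappa_k\leq8k\ln I/(\sqrt m\ln m)$.
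\end{lemma}
\begin{proof}
Fill $A$ with independent random signs and set $W=A^TA/m$. By Hoeffding's inequality, an off-diagonal entry exceeds $2\sqrt{(\ln I)/m}$ in absolute value with probability at most $2/I^2$. A union bound over pairs gives the first claim.

For the second, choose a prime $b\in(\sqrt m/2,\sqrt m]$ and note that $b\geq m^{1/4}$. Give the agents distinct polynomials over $\mathbb F_b$ of degree less than $\lceil\log_bI\rceil$. For each $(s,t)\in\mathbb F_b^2$, meter the total load of the agents whose polynomial maps $s$ to $t$. Set $W=A^TA/b$. Two of the polynomials agree at no more than $\log_bI$ points. So $W_{ij}\leq(\log_bI)/b\leq8\ln I/(\sqrt m\ln m)$ for $i\neq j$.
\end{proof}

\begin{theorem}\label{T:k}
Consider the scalar model with $0\leq k\leq I-1$.
\begin{itemize}
\item[(a)] An efficient $(0,k)$-IC mechanism exists if and only if $m\geq\min\{2k+1,I\}$.
\item[(b)] If $u$ is $\alpha$-fair on its operating range, then $\epsilon^*(I,m,k)=\Theta(1/I)$ below this threshold.
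\item[(c)] For any other $u$, if $k\geq3m$, then
\[
c\Lambda\leq\epsilon^*(I,m,k)\leq K\Lambda\sqrt{\ln I}.
\]
If also $m\geq I^\xi$ for a fixed $\xi>0$, then $\epsilon^*(I,m,k)=\Theta(\Lambda)$, with constants that may depend on $\xi$.
\end{itemize}
\end{theorem}
\begin{proof}
Parts (a) and (b) follow from Propositions \ref{P:exact} and \ref{P:low} and Corollary \ref{C:up}(b). The lower bound in (c) follows from Theorem \ref{T:low}, with Proposition \ref{P:low} absorbing the term $1/I$. For the upper bounds, apply Theorem \ref{T:up} to the best of the group design and the two designs of Lemma \ref{L:code}, and use $1/I\leq\Lambda$. When $I^\xi\leq m<4$, the factor $\sqrt{\ln I}$ is bounded in terms of $\xi$.
\end{proof}

\section{Conclusion}\label{S:con}
In the scalar model with fewer meters than agents, the least incentive to misreport is set by the number of meters, unless the utility is $\alpha$-fair. For $\alpha$-fair flows on regular networks, link counters already give order $1/I$.

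The lower bounds concern fixed linear meters and deterministic allocations. They do not cover random audits, meters chosen after the reports, or randomized allocations. They also use an interval of values of $\zeta$. With finitely many types, one noiseless meter with generic weights would reveal every load, so a version for finite type sets would have to model measurement noise.

\appendices
\section{Proof of Proposition \ref{P:bench}}\label{App:bench}
(a) Take one resource, $U=\theta\log(1+x)$, $f=\zeta x$ and $C=9/2$. Let each type in $\{1,2\}^2$ be held by $I/4$ agents. The type shares are positive, $f'\geq1$ and $|U''|\leq2$, as \cite{ZV} requires. At a price $p<1/2$, the report $(\theta,\zeta)$ receives $\theta/(\zeta p)-1>0$. The clearing price is thus
\[
p=\frac{\sum_j\tilde\theta_j}{IC+\sum_j\tilde\zeta_j},
\]
which equals $1/4$ under truthful play.

Let an agent of type $(2,2)$ report $(1,1)$. The price falls by $3/(24I-4)$. The ratio $\zeta/\theta$ is unchanged, so the agent still receives its true demand at the new price. Under either report its payoff is therefore $V(p)+\beta Cp$. For $p\leq1/4$ this function has derivative $-(2/p-2)+9\beta/2\leq-3/2$. The gain is at least $\frac32\cdot\frac{3}{24I-4}>\frac{3}{16I}$.

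(b) Let $r_i$ be truthful. Suppose that a deviation gives allocation $x'$, true load $y'$ and price $p'$. Put $z=y'-\hat y_i(r_i,p')$, so that $|z|\leq2K_0$. For $|s|\leq1/K_0$,
\begin{align*}
U_i(\theta_i,x')-p'\cdot y'&\leq V_i(r_i,p'+s)+s\cdot y'\\
&\leq V_i(r_i,p')+s\cdot z+K|s|^2.
\end{align*}
Choosing $s$ to be a small negative multiple of $z$ bounds this by $V_i(r_i,p')-c|z|^2$. So the gain before the fine is at most $K|p'-p|-c|z|^2$. This is at most $K/I$, so a fined deviation is unprofitable. If the deviation is not fined, then $y'=\hat y_i'$, and \eqref{E:p1} gives $|p'-p|\leq K_0|z|/I$. The gain is then at most $K|z|/I-c|z|^2=O(1/I^2)$. \hfill$\square$

\section{Proof of Lemma \ref{L:hide}}\label{App:hide}
Say that a set $B$ of agents \textit{represents} $i\notin B$ if $a_i=\sum_{j\in B}w_ja_j$ for some $w$ with $\|w\|_2\leq1$.

Let $G$ consist of any $16m+1$ columns of $A$, and let $\Pi$ be the orthogonal projection onto its row space. Since $G\Pi=G$,
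\[
(1-\Pi_{ii})a_i=\sum_{j\neq i}\Pi_{ji}a_j,\qquad\sum_{j\neq i}\Pi_{ji}^2=\Pi_{ii}(1-\Pi_{ii}).
\]
Hence the other $16m$ columns represent $i$ whenever $\Pi_{ii}\leq1/2$. The trace of $\Pi$ is at most $m$, so this fails for at most $2m$ indices. By symmetry, a uniformly random agent fails to be represented by a uniformly random set of $16m$ other agents with probability less than $1/8$.

Order the agents at random, and cut the first $64mL$ positions into $4L$ blocks of size $16m$. Let $S_1$ be the union of the first $2L$ blocks and $S_2$ the union of the others. For the agent in any later position, the expected number of blocks that fail to represent it is less than $L/2$. By Markov's inequality, with probability at least $1/2$ at most $L$ blocks fail. There are at least $I/2$ later positions. So for some ordering, at least $I/4$ of their agents have at most $L$ failing blocks. These agents form $M$.

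Fix $i\in M$ and $\ell$. At least $L$ blocks in $S_\ell$ represent $i$. Adding $L$ such representations gives a vector $w$ supported in $S_\ell$ with
\[
Aw=La_i,\quad\|w\|_\infty\leq1,\quad\|w\|_1\leq4L\sqrt m.
\]
Choose signs $s_j\in\{\pm1\}$ with $s_jw_j\geq0$. Consider the polytope of vectors $v$ supported in $S_\ell$ with $Av=La_i$ and $0\leq s_jv_j\leq1$. Let $v^\ell$ be a vertex that minimizes $\sum_js_jv_j$. At a vertex, the columns with $0<|v_j|<1$ are independent, so there are at most $m$ of them. At most $\|w\|_1$ coordinates have $|v_j|=1$. \hfill$\square$

\section{Proofs of Theorem \ref{T:low} and Proposition \ref{P:exp}}\label{App:low}
\subsection{Choice of Types}
The intervals $(p/2,2p)$ with $p\in(p_-,p_+)$ cover the interior of $\mathcal Q$. As $e$ is continuous and not constant on $\mathcal Q$, it is not constant on one of them, say the one with $p=p_0$. The map $\pi$ takes the open square $(1,2)^2$ onto an interval that contains $(p_-,p_+)$. So we can choose the following types, all in the open square:
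\begin{itemize}
\item $\tau_0=(\theta_0,\zeta_0)$ with $\pi(\tau_0)=p_0$, and ratio $t_0=\zeta_0/\theta_0$;
\item $\tau_1$, with a ratio $t_1$ such that $e(p_0t_1)\neq e(p_0t_0)$;
\item $\tau'=(1+\nu)\tau_0$ for some $\nu>0$;
\item $\tau''=(\theta'',\zeta'')$ with $\theta''>\theta_0$ and $\zeta''/\theta''>t_0$.
\end{itemize}
Note that $\zeta''>\zeta_0$.

The function $R(p)=d(pt_1)/d(pt_0)$ has logarithmic derivative $(e(pt_0)-e(pt_1))/p$. Hence $|R'|\geq c$ on a closed interval $\mathcal B\subset(p_-,p_+)$ with $p_0$ in its interior. When everybody reports $\tau_0$, the excess load per agent has strictly opposite signs at the two ends of $\mathcal B$. So there is a constant $\gamma\in(0,1/4]$ such that the clearing price lies in $\mathcal B$ whenever at most $3\gamma I$ reports differ from $\tau_0$.

Suppose that $\epsilon+\delta+1/I\leq\eta\Lambda$. We derive a contradiction when $\eta$ is a small enough constant. No other constant below depends on $\eta$. Set
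\[
L=\Big\lfloor\min\Big\{\frac{\gamma I}{32m},\frac{k}{24\sqrt m}\Big\}\Big\rfloor.
\]
Since $I\Lambda\geq1/\eta$, both $L$ and $I$ are large, and $cI\Lambda\leq L\leq I$. Thus
\begin{equation}\label{E:small}
\epsilon+\delta+1/I\leq K\eta L/I\leq K\eta.
\end{equation}
In particular, all allocations lie in a fixed compact subinterval of $(0,\infty)$. Take $S_1,S_2,M$ from Lemma \ref{L:hide}. Then $|S_1|\leq\gamma I$.

\subsection{Choice of the Agent}
Let $S_1$ report $\tau_1$, and let everybody else report $\tau_0$. Switch $\lfloor\gamma I\rfloor$ members of $M$ to $\tau'$, one at a time. All clearing prices along the way lie in $\mathcal B$. At a fixed price $p$, the switches together add $\lfloor\gamma I\rfloor\nu\zeta_0d(pt_0)\geq cI$ to the reported load. The total reported load has slope $O(I)$ in $p$. So the clearing price rises by at least a constant, and $R$ changes by at least a constant.

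Let $g_\ell$ be the common allocation of the members of $S_\ell$, and put $\rho=g_1/g_2$. At each profile $\rho=R(p(\bs r))+O(\delta)$. So $\rho$ changes in total by at least a constant, and some single switch changes it by at least $c/I$.

Let $i$ be the agent who makes that switch, and freeze the other reports as they are at that moment. When $i$ reports $s$, write $x^s$ for its allocation, and $g^s=(g_1^s,g_2^s)$ and $\rho^s$ for the quantities above. We drop the superscript for $s=\tau_0$. Equal reports receive equal allocations, so
\begin{equation}\label{E:rho}
x=g_2,\qquad|\rho^{\tau'}-\rho|\geq c/I.
\end{equation}

\subsection{A Two-Type Inequality}
Let $v^1,v^2$ be the vectors that Lemma \ref{L:hide} gives for $i$. Let $\mu>0$ be the smaller of the distances of $\tau_0$ and $\tau_1$ from the boundary of the square. For $b\in[-\mu L,\mu L]^2$, define \textit{world} $b$ by
\[
\zeta_j=\tilde\zeta_j+b_\ell v_j^\ell/L\qquad(j\in S_\ell,\ \ell=1,2),
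\]
and $\zeta_j=\tilde\zeta_j$ for all other $j\neq i$. These values lie in $[1,2]$. At most $8L\sqrt m+2m\leq k$ of them differ from the reports, so the incentive constraints of $i$ apply in every such world.

If $i$ has true parameter $\zeta$ and reports $s$, the vector of readings in world $b$ is
\[
\sum_{j\neq i}\tilde\zeta_jx_ja_j+(\zeta x^s+b\cdot g^s)\,a_i.
\]
The first sum depends only on $s$. So the payment of $i$ has the form $H_s(\zeta x^s+b\cdot g^s)$. Put $\Phi(Y)=H_{\tau_0}(\zeta_0x+Y)$.

Fix a type $s=(\theta,\zeta)$ and real numbers $Y$ and $w_1$. Define $w_2$, and with it $w=(w_1,w_2)$, by
\[
w\cdot g^s=(\zeta-\zeta_0)x^s.
\]
Set $\bar b=(0,Y/g_2)$ and $b=\bar b-w$. As $L$ is large, there is a constant $c_1>0$ such that both are valid worlds whenever $|Y|,|w_1|\leq c_1L$.

Compare type $\tau_0$ in world $\bar b$ with type $s$ in world $b$. By the choice of $w_2$, they make the same payment $h$ when they report $s$. When they report $\tau_0$, they pay $\Phi(Y)$ and $\Phi(Y+D)$ respectively, where $D=(\zeta-\zeta_0)x-w\cdot g$. Using $x=g_2$, we get
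\begin{equation}\label{E:D}
D=x\Big[(\zeta-\zeta_0)\Big(1-\frac{x^s}{g_2^s}\Big)+w_1(\rho^s-\rho)\Big].
\end{equation}
Their incentive constraints are
\begin{align*}
\theta_0u(x)-\Phi(Y)+\epsilon&\geq\theta_0u(x^s)-h,\\
\theta u(x^s)-h+\epsilon&\geq\theta u(x)-\Phi(Y+D).
\end{align*}
Adding them gives, for $|Y|,|w_1|\leq c_1L$,
\begin{equation}\label{E:two}
\Phi(Y+D)-\Phi(Y)\geq(\theta-\theta_0)\big(u(x)-u(x^s)\big)-2\epsilon.
\end{equation}

\subsection{Closing the Cycle}
By \eqref{E:p1}, the report of $i$ moves the clearing price by $O(1/I)$.

First take $s=\tau''$ and $w_1=0$. The ratio of $\tau''$ exceeds $t_0$ by a constant, and $d'$ is negative and bounded away from zero on $\mathcal Q$. With \eqref{E:small}, this shows that $x^s$ is smaller than both $g_2^s$ and $x$ by at least a constant. So \eqref{E:D} gives a number $D_0\in[c,K]$, and \eqref{E:two} gives
\begin{equation}\label{E:rise}
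\Phi(Y+D_0)-\Phi(Y)\geq c_2-2\epsilon\qquad(|Y|\leq c_1L)
\end{equation}
for a constant $c_2>0$.

Next take $s=\tau'$. Its ratio is $t_0$, so $x^s-g_2^s=O(\delta)$ and $x^s-x=O(\delta+1/I)$. The first term in \eqref{E:D} is therefore $O(\delta)$. By \eqref{E:rho}, the second term covers $[-cL/I,cL/I]$ as $w_1$ ranges over $[-c_1L,c_1L]$. In view of \eqref{E:small}, every $D$ with $|D|\leq c_3L/I$ occurs, for a constant $c_3>0$. For all such $D$ and all $|Y|\leq c_1L$, \eqref{E:two} and \eqref{E:small} give
\begin{equation}\label{E:flat}
\Phi(Y+D)-\Phi(Y)\geq-K\eta L/I.
\end{equation}

Walk from $D_0$ to $0$ in $\lceil D_0I/(c_3L)\rceil\leq KI/L$ equal steps. The walk stays in $[-c_1L,c_1L]$ because $L$ is large. Summing \eqref{E:flat} along it gives $\Phi(0)-\Phi(D_0)\geq-K\eta$. Adding \eqref{E:rise} with $Y=0$, and using $\epsilon\leq K\eta$, gives $0\geq c_2-K\eta$. This is false for small $\eta$, which proves Theorem \ref{T:low}. \hfill$\square$

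\subsection{Proof of Proposition \ref{P:exp}}
The derivation of \eqref{E:rise} used neither the hypothesis on the elasticity nor the inequality in \eqref{E:rho}. Take $k=I-1$, $\delta=0$ and $L=\lfloor I/(128m)\rfloor$, which is large when $c$ is small. Let $i$ be any member of $M$, let all other agents report a fixed interior type $\tau_0$, and choose $\tau''$ as above. Then \eqref{E:rise} holds. If $\epsilon\leq c_2/4$, summing it over $Y=0,D_0,2D_0,\dots$ up to $c_1L$ shows that $\Phi$ increases by at least a constant multiple of $L$. After decreasing $c_1$ if necessary, each value $\Phi(Y)$ in this sum is the payment of the truthful type $\tau_0$ in the valid world $(0,Y/g_2)$. \hfill$\square$

\begin{thebibliography}{99}
\bibitem{Kelly} F. P. Kelly, A. K. Maulloo, and D. K. H. Tan, ``Rate control for communication networks: Shadow prices, proportional fairness and stability,'' \emph{J. Oper. Res. Soc.}, vol. 49, 1998.
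\bibitem{ZV} M. Zhang and D. Vasal, ``Mechanism design for large scale network utility maximization,'' arXiv:2003.04263, 2020.
\bibitem{MW} J. Mo and J. Walrand, ``Fair end-to-end window-based congestion control,'' \emph{IEEE/ACM Trans. Netw.}, vol. 8, 2000.
\bibitem{ZH} M. Zhang and J. Huang, ``Efficient network sharing with asymmetric constraint information,'' \emph{IEEE J. Sel. Areas Commun.}, vol. 37, 2019.
\bibitem{RP} D. J. Roberts and A. Postlewaite, ``The incentives for price-taking behavior in large exchange economies,'' \emph{Econometrica}, vol. 44, 1976.
\bibitem{AB} E. M. Azevedo and E. Budish, ``Strategy-proofness in the large,'' \emph{Rev. Econ. Stud.}, vol. 86, 2019.
\bibitem{Holm} B. Holmstr\"om, ``Moral hazard in teams,'' \emph{Bell J. Econ.}, vol. 13, 1982.
\bibitem{Seg} K. Segerson, ``Uncertainty and incentives for nonpoint pollution control,'' \emph{J. Environ. Econ. Manage.}, vol. 15, 1988.
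\bibitem{MM} R. P. McAfee and J. McMillan, ``Optimal contracts for teams,'' \emph{Int. Econ. Rev.}, vol. 32, 1991.
\bibitem{NR} N. Nisan and A. Ronen, ``Algorithmic mechanism design,'' \emph{Games Econ. Behav.}, vol. 35, 2001.
\bibitem{Porter} R. Porter, A. Ronen, Y. Shoham, and M. Tennenholtz, ``Fault tolerant mechanism design,'' \emph{Artif. Intell.}, vol. 172, 2008.
\bibitem{CESY} I. Caragiannis, E. Elkind, M. Szegedy, and L. Yu, ``Mechanism design: From partial to probabilistic verification,'' in \emph{Proc. ACM EC}, 2012.
\bibitem{FTZ} D. Fotakis, C. Tzamos, and E. Zampetakis, ``Who to trust for truthfully maximizing welfare?'' arXiv:1507.02301, 2015.
\bibitem{Arm} J. Armstrong, ``Information requirements for service allocation and aggregate verification,'' arXiv:2604.26808, 2026.
\bibitem{Rochet} J.-C. Rochet, ``A necessary and sufficient condition for rationalizability in a quasi-linear context,'' \emph{J. Math. Econ.}, vol. 16, 1987.
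\bibitem{Eliaz} K. Eliaz, ``Fault tolerant implementation,'' \emph{Rev. Econ. Stud.}, vol. 69, 2002.
\bibitem{KS} W. H. Kautz and R. C. Singleton, ``Nonrandom binary superimposed codes,'' \emph{IEEE Trans. Inf. Theory}, vol. 10, 1964.
\bibitem{NNW} J. Nelson, H. L. Nguyen, and D. P. Woodruff, ``On deterministic sketching and streaming for sparse recovery and norm estimation,'' \emph{Linear Algebra Appl.}, vol. 441, 2014.
\bibitem{Groves} T. Groves, ``Incentives in teams,'' \emph{Econometrica}, vol. 41, 1973.
\end{thebibliography}
\end{document}
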